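# WEBER CORRESPONDENCE ANALYSIS: LIMITING SOLUTIONS AND TWO-DIMENSIONAL SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pictures Weber Correspondence Analysis can draw. Fix the number of dimensions $p\ge 3$, and allow arbitrary tables with positive minimum loss. Then every weak limit of optimal row distributions is concentrated on countably many two-dimensional $C^2$ surfaces and a set of zero area. Conversely, for $p\ge 2$, any distribution of sufficiently small mass on a smooth surface patch near the origin becomes such a limit after adding $p+1$ atoms.

## 1. Introduction

Correspondence Analysis (CA) represents the rows and columns of a non-negative $n\times m$ table $W$ by points $x_i$ and $y_j$ in $\mathbb R^p$. It minimizes a weighted sum of squared distances, with the row points centered and of identity covariance. *Weber Correspondence Analysis* (WCA), which goes back to Heiser [1987], omits the squares and minimizes

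$$\sigma(X,Y)=\sum_{i=1}^n\sum_{j=1}^m w_{ij}|x_i-y_j|,$$

where $|\cdot|$ is the Euclidean norm.

De Leeuw and Michailidis [2003] proved that for $p=1$ the optimum is attained with only two distinct points. They also report that all their examples in $p$ dimensions collapse to $p+1$ points. If the dimensions are computed one after another, the number of distinct values in each can be bounded; see their Section 7 and Yang et al. [2021]. These arguments are polyhedral, and do not apply to the simultaneous problem.

In this paper we let the table vary, and ask *which shapes the optimal cloud of row points can have*. For CA every normalized cloud is possible. For WCA the answer involves the number two, however large $p$ is. Assuming only that the minimum loss is positive, we show that every limit of optimal clouds is concentrated on countably many two-dimensional $C^2$ surfaces and a set of zero area (Theorem 6). In the other direction, any finite set on a smooth surface patch near the origin occurs in a global optimum, where it can carry a small fraction of the rows that does not depend on its size (Theorem 10). Together these results determine which measures near the origin can be part of a limiting picture, among those that give no mass to sets of zero area (Corollary 11).

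Rubin-Delanchy [2020] bounds the dimension of spectral embeddings, using a low-dimensional latent model for the data. Here there is no model, and the surfaces are produced by the loss function. The closest conclusions we know are the second order rectifiability theorems for varifolds of Menne [2013] and Santilli [2021]. They start from a generalized surface of given dimension, whereas our objects are finite networks of line segments.

## 2. Problem Formulation

Fix $p\ge2$. We call $X$ *normalized* if

$$\sum_{i=1}^n x_i=0,\qquad \frac1n\sum_{i=1}^n x_ix_i'=I.$$

This differs from $X'X=I$ only by a scale factor. A *solution* is a global minimizer of $\sigma$ over normalized $X$ and arbitrary $Y$.

We consider only tables with positive minimum loss. These include all connected tables with $n>p$. Some such restriction is needed, because for $W=I$ every normalized $X$ is optimal. In Sections 3 and 4 we scale $W$ so that the minimum is one.

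The *cloud* of a solution is the probability measure $\mu$ with mass $1/n$ at each $x_i$. A *limit cloud* is a weak limit of clouds, which may come from unrelated tables. Since all clouds have the same second moments, every sequence of them has a convergent subsequence.

A *surface* is a two-dimensional $C^2$ submanifold of $\mathbb R^p$, and *area* is two-dimensional Hausdorff measure. All measures are Borel measures.

## 3. Covering Result

We first compare a solution with collapsed configurations. For a set $A$ of vertices (rows and columns), let $\mu(A)$ be the fraction of the rows in $A$, and $w(A)$ the weight of the edges leaving $A$. For a partition $\mathcal A$ of the vertices, $\operatorname{cut}(\mathcal A)$ is the weight of the edges between different classes.

**Lemma 1.** *Every partition $\mathcal A$ satisfies*

$$\sum_{A\in\mathcal A}\sqrt{\mu(A)}\le \sqrt p+3p\operatorname{cut}(\mathcal A).$$

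*Proof.* Call a class loose if $\sqrt{\mu(A)}>\sqrt2\,p\,w(A)$. Suppose $A_0,\dots,A_p$ are loose, with $A_0$ the heaviest. Add all remaining vertices to $A_0$, and write $\mu_l$ for the resulting masses.

Place the vertices of $A_l$ at $e_l/\sqrt{\mu_l}$ in $\mathbb R^{p+1}$. The mean of the rows is the unit vector $a=(\sqrt{\mu_l})$, and their covariance is $I-aa'$. Centering therefore gives a normalized configuration in $a^\perp\cong\mathbb R^p$. An edge between $A_k$ and $A_l$ has length at most $\sqrt{2/\min(\mu_k,\mu_l)}$. Hence the loss is at most

$$\sqrt2\sum_{l=1}^p \frac{w(A_l)}{\sqrt{\mu_l}}<1,$$

which is impossible.

So there are at most $p$ loose classes, and they contribute at most $\sqrt p$. The others contribute at most $2\sqrt2\,p\operatorname{cut}(\mathcal A)$. □

**Corollary 2.** *For every solution, every $0<\varepsilon\le1$ and every integer $N\ge 1$, there are $N$ cubes of side $\varepsilon$ that miss at most a fraction $16p^3/(N\varepsilon^2)$ of the rows.*

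*Proof.* A randomly shifted grid of mesh $\varepsilon$ separates $x$ and $y$ with probability at most $\sqrt p\,|x-y|/\varepsilon$. By Lemma 1, the cubes $Q$ of some grid satisfy $S=\sum_Q\sqrt{\mu(Q)}\le4p^{3/2}/\varepsilon$. Apart from the $N$ heaviest, all cubes have $\sqrt{\mu(Q)}\le S/N$, so their total mass is at most $S^2/N$. □

Observe that a cloud filling a region of $\mathbb R^p$ would need of the order of $\varepsilon^{-p}$ cubes.

## 4. Curved Partitions

Cubes cannot distinguish smooth surfaces from rough ones. To obtain more general partitions we use optimality a second time.

**Lemma 3.** *If $(X,Y)$ is a solution and $\xi:\mathbb R^p\to\mathbb R^p$ satisfies $|\xi|\le1$, then*

$$\sum_{x_i\ne y_j}w_{ij}\frac{(x_i-y_j)'(\xi(x_i)-\xi(y_j))}{|x_i-y_j|}\le1 .$$

*Proof.* Move every row and column point $z$ to $z-\varepsilon\xi(z)$, with $0<\varepsilon<1$. The rows then have standard deviation at least $1-\varepsilon$ in every direction. They can thus be normalized by an affine map that stretches distances by at most $1/(1-\varepsilon)$. Consequently the loss before renormalization is at least $1-\varepsilon$. Now differentiate at $\varepsilon=0$, noting that coincident points stay together. □

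Let $U$ be the closed unit ball of $\mathbb R^p$. We scale Lebesgue measure, written $dt$ or $\operatorname{vol}$, so that $U$ has volume one. For a continuous function $\phi$ on $U$ and $0<h\le1$, define the exponential family

$$f(x,t)=\frac{\exp\{(x't-\phi(t))/h\}}{\int_U\exp\{(x's-\phi(s))/h\}\,ds},\qquad x\in\mathbb R^p,\ t\in U .$$

**Lemma 4.** *For every limit cloud $\mu$, and all such $\phi$ and $h$,*

$$\int_U\|f(\cdot,t)\|_{L^2(\mu)}\,dt\le\frac{4p}{\sqrt h}.\tag{1}$$

*Proof.* Because $f$ is continuous and non-negative, Fatou's lemma shows that the left side is lower semicontinuous under weak convergence. So we may assume that $\mu$ is the cloud of a solution.

Put $\xi(x)=\int_U tf(x,t)\,dt$ and $V(x,y)=\int_U|f(x,t)-f(y,t)|\,dt$. Pinsker's inequality, applied in both directions, gives

$$V(x,y)^2\le\int_U(f(x,t)-f(y,t))\log\frac{f(x,t)}{f(y,t)}\,dt=\frac{(x-y)'(\xi(x)-\xi(y))}{h}.$$

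By Cauchy–Schwarz, Lemma 3 and $\sigma(X,Y)=1$,

$$\sum_{i,j}w_{ij}V(x_i,y_j)\le h^{-1/2}.$$

We turn the densities into a partition by correlated sampling, as in Kleinberg and Tardos [2002]. Let $M>1$ bound $f(z,t)$ for all $t$ and all row and column points $z$. Draw $(t_k,s_k)$, $k=1,2,\dots$, independently and uniformly from $U\times[0,M]$. A vertex at $z$ goes to class $A_k$ for the first $k$ with $s_k\le f(z,t_k)$.

Consider the first draw accepted by at least one of two vertices at $x$ and $y$. It separates them with probability

$$\frac{V(x,y)}{\int_U\max(f(x,t),f(y,t))\,dt}\le V(x,y).$$

The expected cut is therefore at most $h^{-1/2}$.

Given $t_k=t$, a vertex at $z$ belongs to $A_k$ with probability $M^{-1}(1-M^{-1})^{k-1}f(z,t)$. Since $\sqrt{\mu(A_k)}$ is the $L^2(\mu)$ norm of the indicator of $A_k$, Jensen's inequality gives

$$\mathbf E\sqrt{\mu(A_k)}\ge M^{-1}(1-M^{-1})^{k-1}\int_U\|f(\cdot,t)\|_{L^2(\mu)}\,dt .$$

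Sum over $k$. By Lemma 1, the left side of (1) is at most $\sqrt p+3p\,h^{-1/2}\le 4p\,h^{-1/2}$. □

## 5. Surface Result

In this section $p\ge3$. The bound (1) does not depend on $\phi$, so we may adapt $\phi$ to the cloud. We do so by optimal transport between a ball and a measure of lower dimension, a device used for smooth submanifolds by Brendle and Eichmair [2023]. Three known results are needed.

* **(A)** For every compactly supported probability measure $\rho$ on $\mathbb R^p$ there is a convex Lipschitz function $\phi$ on $U$ whose gradient maps $dt$ to $\rho$ [Brenier, 1991].
* **(B)** For a convex function $\psi:\mathbb R^p\to\mathbb R$, the set where the subdifferential $\partial\psi(x)$ has dimension at least $p-2$ is covered by countably many surfaces and a set of zero area [Alberti, 1994].
* **(C)** For a finite measure $\mu$, the set where $\limsup_{r\to0}r^{-2}\mu\{z:|z-x|\le r\}=\infty$ has zero area [Mattila, 1995, Theorem 6.9].

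Let $\rho$ be a compactly supported probability measure such that

$$\rho(A)\le L\,(\operatorname{diam}A)^2\quad\text{for all Borel sets }A.\tag{2}$$

The constants $c,C>0$ below depend only on $p$ and $L$. With $\phi$ from (A), define

$$\psi(x)=\max_{t\in U}\{x't-\phi(t)\},\qquad g(x,t)=\psi(x)+\phi(t)-x't\ge0,$$

$$K_h(x)=\{t\in U: g(x,t)\le h\},\qquad D(x)=K_h(x)-K_h(x).$$

Then $K_0(x)=\partial\psi(x)$, and $K_h(x)$ is a convex body for $h>0$. Since $t\in K_0(\nabla\phi(t))$ for almost all $t$, we have for Borel sets $A$ and $T$

$$\rho(A)\le\operatorname{vol}T\quad\text{if }K_0(x)\subseteq T\text{ for all }x\in A.\tag{3}$$

By convexity, for $t_0\in K_0(x)$ and $r\ge1$,

$$K_{rh}(x)\subseteq t_0+r(K_h(x)-t_0).\tag{4}$$

Together with $|g(x,t)-g(\tilde x,t)|\le2|x-\tilde x|$, this shows that for $h>0$ the body $K_h(x)$ depends continuously on $x$ in the Hausdorff metric.

Call $t$ *central for $x$* if $t+\frac1{4p}D(x)\subseteq K_h(x)$. The central pairs $(x,t)$ form a closed set. By John's theorem there are a point $b$ and a centered ellipsoid $E$ with

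$$b+E\subseteq K_h(x)\subseteq b+pE,\qquad\text{so that}\qquad 2E\subseteq D(x)\subseteq2pE.\tag{5}$$

All points of $b+\frac12E$ are central, and they fill at least a fraction $(2p)^{-p}$ of $K_h(x)$. Moreover, by (4),

$$\int_Ue^{-g(x,t)/h}dt=\int_0^\infty e^{-r}\operatorname{vol}K_{rh}(x)\,dr\le(1+p!)\operatorname{vol}K_h(x).$$

Thus $f(x,t)\ge c/\operatorname{vol}K_h(x)$ on $K_h(x)$, and

$$\int_{\{t\text{ central for }x\}}f(x,t)\,dt\ge c.\tag{6}$$

Fix $\varepsilon>0$. Let $F_h$ be the closed set of those $x$ for which $K_h(x)$ lies within distance $\varepsilon$ of an affine subspace of dimension $p-3$. Let $A_t$ be the set of $x\in F_h$ for which $t$ is central. The first step in the next proof adapts the familiar comparison of overlapping Macbeath regions [Ewald et al., 1970].

**Lemma 5.** *For every $t\in U$ we have $\rho(A_t)^2\le C\varepsilon h^2$.*

*Proof.* Take $x,\tilde x\in A_t$ and $v\in\frac1{4p}D(x)$, so that $t\pm v\in K_h(x)$. Since $g(\tilde x,\cdot)-g(x,\cdot)$ is affine,

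$$g(\tilde x,t+v)+g(\tilde x,t-v)=2g(\tilde x,t)+g(x,t+v)+g(x,t-v)-2g(x,t)\le4h .$$

Hence $t\pm v\in K_{4h}(\tilde x)$, and (4) gives $2v\in4D(\tilde x)$. Exchanging the roles of the two points, we obtain

$$D(\tilde x)\subseteq8pD(x).\tag{6}$$

Also

$$2|(x-\tilde x)'v|\le|g(\tilde x,t+v)-g(\tilde x,t-v)|+|g(x,t+v)-g(x,t-v)|\le5h.\tag{7}$$

Now fix $x\in A_t$, and let $a_1\le\dots\le a_p\le1$ be the semi-axes of the ellipsoid in (5). The span of the $p-2$ longest axes contains a direction orthogonal to any given subspace of dimension $p-3$. As $x\in F_h$, it follows that $a_3\le\varepsilon$.

We estimate $\rho(A_t)$ in two ways. By (5) and (6), every $\tilde x\in A_t$ has $K_0(\tilde x)\subseteq t+D(\tilde x)\subseteq t+16p^2E$. So (3) gives

$$\rho(A_t)\le Ca_1\cdots a_p\le C\varepsilon a_1a_2 .$$

By (5) and (7), $A_t$ lies in a box with sides $10ph/a_1,\dots,10ph/a_p$. This box is covered by $\lceil a_2/a_1\rceil$ cubes of side $10ph/a_2$. So (2) gives

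$$\rho(A_t)\le \frac{Ch^2}{a_1a_2}.$$

Multiply the two estimates. □

**Theorem 6.** *For $p\ge3$, every limit cloud is concentrated on the union of countably many two-dimensional $C^2$ surfaces and a set of zero area.*

*Proof.* Borel sets of this form are closed under countable unions, so one of them, say $R$, has maximal mass under the limit cloud $\mu$. Suppose $\mu(R)<1$. By maximality, the set in (C) has no mass outside $R$. Hence there is a compact set $S$, disjoint from $R$ and with $\mu(S)>0$, on which $r^{-2}\mu\{z:|z-x|\le r\}$ is bounded uniformly in $x$ and $r$. The measure $\rho=\mu|_S/\mu(S)$ satisfies (2) for some $L$.

Apply the construction above to $\rho$. By (6), Cauchy–Schwarz, and Lemmas 4 and 5,

$$c\,\rho(F_h)\le\int_U\int_{A_t}f(x,t)\,d\rho(x)\,dt\le\int_U\sqrt{\rho(A_t)}\,\|f(\cdot,t)\|_{L^2(\rho)}\,dt\le\frac{4p\,(C\varepsilon h^2)^{1/4}}{\sqrt{h\,\mu(S)}} .$$

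The powers of $h$ cancel. As $h$ decreases to zero, the compact sets $K_h(x)$ decrease to $\partial\psi(x)$. So the $F_h$ increase, and their union contains every $x$ with $\dim\partial\psi(x)\le p-3$. These points thus have $\rho$-mass $O(\varepsilon^{1/4})$ for every $\varepsilon$, which means mass zero.

By (B), $\rho$ is concentrated on countably many surfaces and a set of zero area. Adding these to $R$ contradicts its maximality. □

## 6. Prescribed Optimum Configurations

We now construct tables, for any $p\ge2$. It is convenient to work with *networks*. A network has finitely many vertices, with masses $q_v>0$ that sum to one, and edge weights $w_{uv}\ge0$. Its loss is $\sigma(Z)=\sum_{u<v}w_{uv}|z_u-z_v|$, and $Z$ is normalized if $\sum q_vz_v=0$ and $\sum q_vz_vz_v'=I$. Uniqueness always means uniqueness up to orthogonal transformations.

**Lemma 7.** *Suppose a connected network with rational masses has a unique normalized minimizer $X$. Then the measure with masses $q_v$ at the $x_v$ is the cloud of a connected table whose optimal row configuration is unique.*

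*Proof.* Write $q_v=n_v/n$. Replace $v$ by one principal row, which inherits its edges, and $n_v-1$ copies, each joined to the principal row by an edge of weight $\Gamma$. Turn each edge into a column, with the weight of the edge in its two rows and zeros elsewhere. Minimizing over the column point gives back the weight times the length of the edge.

In a solution, let $s$ be the sum of the distances from the copies to their principal rows. Then $s\le\sigma(X)/\Gamma$. Move the copies onto the principal rows and renormalize. Normalized configurations are bounded, so for large $\Gamma$ this moves all points by $O(s)$, with a constant independent of $\Gamma$. The loss changes by at most $O(s)-\Gamma s$. Hence $s=0$ for large $\Gamma$, and we are back at the network problem. □

Let $B$ be the closed ball of radius $1/(2\sqrt p)$ around the origin. For $\lambda\ge1$, a *$\lambda$-patch* is the image of a $C^1$ map $G$ from the closed unit disc of $\mathbb R^2$ into $B$ such that

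$$|G(s)-G(t)|\ge\lambda^{-1}|s-t|,\qquad\|DG(s)\|\le\lambda,\qquad\|DG(s)-DG(t)\|\le\lambda|s-t| .$$

Given points on a patch, we need edges that are expensive to cut but exert little net force. We obtain them from the reciprocal figures of Maxwell [1864].

**Lemma 8.** *Let $x_i=G(s_i)$ be finitely many distinct points on a $\lambda$-patch, with masses $q_i>0$ of total $\delta$. There are numbers $\gamma_{ij}=\gamma_{ji}\ge0$ and $r_i\ge0$, with $\sum r_i\le8\lambda^2\sqrt\delta$, such that for every $i$ and every index set $S$*

$$\Big|\sum_j\gamma_{ij}(x_i-x_j)\Big|\le r_i,\tag{8}$$

$$\Big(\sum_{i\in S}q_i\Big)^{1/2}\le\sum_{i\in S,\,j\notin S}\gamma_{ij}|x_i-x_j|+\sum_{i\in S}r_i.\tag{9}$$

*Proof.* By Aurenhammer et al. [1998] there are numbers $\eta_i$ for which the polygons

$$P_i=\{t\in[0,1]^2: s_i't-\eta_i\ge s_j't-\eta_j\text{ for all }j\}$$

have areas $q_i/\delta$. Let $\ell_{ij}$ be the length of the side shared by $P_i$ and $P_j$, and $\ell_i$ the length that $P_i$ shares with the boundary of the square. Put $c_{ij}=\ell_{ij}/|s_i-s_j|$ for $i\ne j$, and $c_{ii}=0$.

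The outward normals of a polygon, weighted by side length, sum to zero. The normal from $P_i$ to $P_j$ has direction $s_j-s_i$. Therefore $|\sum_jc_{ij}(s_i-s_j)|\le\ell_i$, and

$$\frac12\sum_{i,j}c_{ij}|s_i-s_j|^2=\sum_is_i'\sum_jc_{ij}(s_i-s_j)\le\sum_i\ell_i=4 .$$

Define

$$\gamma_{ij}=\lambda\sqrt\delta\,c_{ij},\qquad r_i=\lambda^2\sqrt\delta\,\Big(\ell_i+\frac12\sum_jc_{ij}|s_i-s_j|^2\Big).$$

The bound on $\sum r_i$ follows. So does (8), because $|x_i-x_j-DG(s_i)(s_i-s_j)|\le\frac\lambda2|s_i-s_j|^2$. The right side of (9) is at least $\sqrt\delta$ times the perimeter of $\bigcup_{i\in S}P_i$, so (9) follows from the planar isoperimetric inequality. □

Next we suspend these points from $p+1$ heavy *anchors*.

**Lemma 9.** *There is a number $r_*>0$, depending only on $p$, with the following property. Let finitely many points $x_i\in B$, with masses $q_i>0$ of total $\delta$, satisfy (8) and (9) with $r=\sum r_i\le r_*$. Then we can add $p+1$ anchors outside $B$, each of mass $(1-\delta)/(p+1)$, so that the resulting configuration is the unique normalized minimizer of a connected network. The anchors are continuous functions of $\delta$, $\sum q_ix_i$ and $\sum q_ix_ix_i'$.*

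*Proof.* We use $i,j$ for the given points, $k,l$ for anchors, and $u,v$ for either. In this proof $c,C>0$ depend only on $p$. We will choose a large constant $\kappa\ge1$, and then $r_*$ so that $\kappa r_*$ is sufficiently small. By (9), $\sqrt\delta\le r\le1/\kappa$.

*The anchors.* Let $b_0,\dots,b_p$ be a regular simplex with mean zero and identity covariance. Its circumradius is $\sqrt p$ and its inradius is $1/\sqrt p$. Put $x_l=b+\Sigma^{1/2}b_l$, where

$$b=-\frac{\sum q_ix_i}{1-\delta},\qquad\Sigma=\frac{I-\sum q_ix_ix_i'}{1-\delta}-bb'.$$

Then $X$ is normalized and $|x_l-b_l|\le C\delta$. For small $\delta$ the anchors are at distance at least one from $B$. The barycentric coordinates $\beta_l$ with respect to the anchors satisfy $\beta_l\ge c$ on $B$, and $|\nabla\beta_l|\le C$. Write $\beta_{il}=\beta_l(x_i)$.

*The weights.* We build a stress matrix in the sense of Connelly [1982]. For scalars $\zeta_v$ let $\tilde\zeta_i=\zeta_i-\sum_l\beta_{il}\zeta_l$, and consider the positive semidefinite form

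$$\sum_{i<j}\gamma_{ij}(\tilde\zeta_i-\tilde\zeta_j)^2+A\sum_i(q_i+r_i)\tilde\zeta_i^2 ,$$

with $A>0$. It vanishes on constants, so it equals $\sum_{u<v}\omega_{uv}(\zeta_u-\zeta_v)^2$. Here $\omega_{ij}=\gamma_{ij}$, and

$$\omega_{il}=\sum_j\gamma_{ij}(\beta_{il}-\beta_{jl})+A(q_i+r_i)\beta_{il},\qquad\omega_{kl}=-\sum_i\beta_{ik}\omega_{il}.$$

It also vanishes on the coordinates of $X$, so $\sum_v\omega_{uv}(x_u-x_v)=0$. By (8), the first term of $\omega_{il}$ is at most $Cr_i$ in absolute value. Fix $A$, depending only on $p$, so that $q_i+r_i\le\omega_{il}\le C(q_i+r_i)$. Then $|\omega_{kl}|\le Cr$.

For small $\kappa r$ the numbers $\tau_{uv}=q_uq_v+\kappa\omega_{uv}$ are positive. The weights $w_{uv}=\tau_{uv}|x_u-x_v|$ define a connected network. Since $\sum_v\tau_{uv}(x_u-x_v)=q_ux_u$, every configuration $Z$, normalized or not, satisfies

$$H(Z):=\sigma(Z)-\sum_vq_vx_v'z_v=\sum_{u<v}\tau_{uv}\big\{|x_u-x_v||z_u-z_v|-(x_u-x_v)'(z_u-z_v)\big\}.\tag{10}$$

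All terms on the right are non-negative, and $\sigma(X)=p$.

By (9), the edges leaving a set $S$ without anchors have weight at least $\kappa(\sum_{i\in S}q_i)^{1/2}$. Integrating over level sets and using Minkowski's inequality, we find for every $\chi\ge0$ that vanishes on the anchors

$$\kappa\Big(\sum_iq_i\chi_i^2\Big)^{1/2}\le\sum_{u<v}w_{uv}|\chi_u-\chi_v|.\tag{11}$$

*A competitor.* Let $Z$ be normalized, with $\sigma(Z)\le p$. Write its anchors as $z_l=\bar z+Tb_l$. After an orthogonal transformation, $T$ is positive semidefinite. We must show that $Z=X$.

Normalization gives $|z_l|\le R:=2\sqrt{p+1}$. Put $d_v=z_v-x_v$ and $\chi_v=\max(|z_v|-2R,0)$, and define

$$a=\max_l|d_l|,\qquad\Delta^2=\sum_iq_i|d_i|^2,\qquad E=\sum_i\frac{q_i|d_i|^2}{1+|d_i|},\qquad F^2=\sum_iq_i\chi_i^2 .$$

As both configurations are normalized,

$$H(Z)=\sigma(Z)-p+\tfrac12\sum_vq_v|d_v|^2\le\tfrac12(\Delta^2+a^2).\tag{12}$$

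By (11), $F\le p/\kappa$. Since $|d_i|\le\chi_i+3R$, we have $\Delta\le F+3R\sqrt\delta\le C/\kappa$.

*Displacement of the anchors.* The first two moments of $Z$ and $X$ agree. Hence $|\bar z-b|$ and $\|T^2-\Sigma\|$ are at most $C\sum_iq_i(|d_i|+|d_i|^2)$. If $e$ is a unit eigenvector of $T-\Sigma^{1/2}$ with eigenvalue $\eta$, then $e'(T^2-\Sigma)e=\eta\,e'(T+\Sigma^{1/2})e$. Thus $\|T-\Sigma^{1/2}\|\le C\|T^2-\Sigma\|$, and

$$a\le C(\sqrt\delta\,\Delta+\Delta^2)\le C\Delta/\kappa.\tag{13}$$

*Moderate displacements.* Let $\Pi_{il}$ project onto the orthogonal complement of $x_i-x_l$. Because $p\ge2$, the directions from a point of $B$ to the anchors are not all parallel. By compactness, $\sum_l|\Pi_{il}d|^2\ge c|d|^2$ for all $d$.

For a unit vector $e$ we have $2|y|(|y|-e'y)\ge|y|^2-(e'y)^2$. Also $|z_i-z_l|\le C(1+|d_i|)$ and $\tau_{il}\ge\kappa q_i$. Keeping only the pairs $(i,l)$ in (10), we get

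$$H(Z)\ge c\kappa\sum_{i,l}q_i\frac{|\Pi_{il}(d_i-d_l)|^2}{1+|d_i|}.$$

Since $|\Pi_{il}(d_i-d_l)|^2\ge\frac12|\Pi_{il}d_i|^2-a^2$, this implies

$$E\le CH(Z)/\kappa+Ca^2.\tag{14}$$

*Large displacements.* Let $\hat z_v$ be the projection of $z_v$ onto the ball of radius $R$. This projection does not increase lengths, and it at least halves the length of any curve outside the ball of radius $2R$. The part of the segment from $z_u$ to $z_v$ outside that ball has length at least $|\chi_u-\chi_v|$. Therefore

$$|z_u-z_v|-|\hat z_u-\hat z_v|\ge\tfrac12|\chi_u-\chi_v|.$$

The anchors do not move. If $\hat z_i\ne z_i$, then $|d_i|\ge1$ and $|z_i-\hat z_i|\le|d_i|$. From (11) and $H(\hat Z)\ge0$,

$$\tfrac12\kappa F\le\sigma(Z)-\sigma(\hat Z)\le H(Z)+\sum_iq_ix_i'(z_i-\hat z_i)\le H(Z)+CE.\tag{15}$$

*Conclusion.* For each $i$, either $|d_i|\le2\chi_i$ or $|d_i|\le6R$. So $\Delta^2\le4F^2+CE\le4pF+CE$. Substituting (15) and (14), and then (12) and (13), gives

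$$\Delta^2\le CH(Z)/\kappa+Ca^2\le C\Delta^2/\kappa .$$

Choose $\kappa$ larger than the last constant. Then $\Delta=0$, and $a=0$ by (13). □

**Theorem 10.** *For every $p\ge2$ there is a constant $c_p>0$ with the following property. Let $\rho=\sum_k\rho_k$ be a finite or countable sum, where $\rho_k$ is a measure of mass $\delta_k$ on a $\lambda_k$-patch, and suppose*

$$\sum_k\lambda_k^2\sqrt{\delta_k}\le c_p .$$

*Then $\rho$, together with $p+1$ equal atoms outside $B$, is a limit cloud. If the sum is finite, and each $\rho_k$ has finite support and rational masses, then this measure is the cloud of a connected table whose optimal row configuration is unique.*

*Proof.* Take $c_p=r_*/8$. In the finite case apply Lemma 8 to each $\rho_k$. Treat points from different patches as different vertices, with $\gamma_{ij}=0$ between them. Then (8) still holds, and so does (9), because the square root is subadditive. Now apply Lemmas 9 and 7.

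In general, approximate $\rho$ weakly by keeping finitely many terms, and replacing each by a finitely supported measure on the same patch, with rational masses of total at most $\delta_k$. The anchors converge, by the last statement of Lemma 9. □

Say that a measure *can be drawn* if it is absolutely continuous with respect to some limit cloud.

**Corollary 11.** *Let $\rho$ be a finite measure on the interior of $B$.*

1. *If $p=2$, then $\rho$ can be drawn.*
2. *If $p\ge3$ and $\rho$ gives no mass to sets of zero area, then $\rho$ can be drawn if and only if it is concentrated on countably many two-dimensional $C^2$ surfaces.*

*Proof.* For $p=2$ the ball $B$ is a patch, and Theorem 10 applies to a small multiple of $\rho$. For $p\ge3$, necessity follows from Theorem 6. Conversely, the part of a surface in the interior of $B$ is covered by countably many patches. Split $\rho$ accordingly, multiply the pieces by sufficiently small positive constants, and apply Theorem 10. □

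## 7. Examples

7.1. **Squared distances.** Let $X$ be any normalized configuration. For each pair $i<k$ take a column with the entry $1+\varepsilon x_i'x_k$ in rows $i$ and $k$, where $\varepsilon>0$ is small. After eliminating the column points, the CA loss of a normalized $Z$ is $\frac12(n^2p-\varepsilon\operatorname{tr}Z'XX'Z)$. Its unique minimizer is $X$. Thus CA is subject to no restriction like Theorem 6.

7.2. **Smooth and rough surfaces.** Take $p=3$. The area measure of a sphere inside $B$ can be drawn, while the volume measure of the ball it bounds is singular to every limit cloud.

Dimension alone does not decide the matter. There are two-dimensional $C^1$ submanifolds that meet every $C^2$ surface in a set of zero area [Kohn, 1977; Menne and Santilli, 2019, Remark 4.15]. By Theorem 6, their area measures are also singular to every limit cloud.

Finally, fine grids on a flat patch in Theorem 10 show that the exponent of $\varepsilon$ in Corollary 2 cannot be lowered for any $p\ge2$.

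7.3. **The indicator case.** The limit clouds of Theorem 10 also arise from the super-indicator matrices of multiple correspondence analysis. Approximate the edge weights in the proof of Lemma 7 by rationals. By uniqueness and compactness, suitably oriented optimal row configurations converge. Scale the weights to integers, and split each column into binary columns with two ones. Complete each of these to an indicator matrix by adding $n-2$ columns with a single one, which contribute nothing to the minimized loss.

## 8. Discussion and Concluding Remarks

The degeneracy that de Leeuw and Michailidis found on the line has a counterpart in three or more dimensions. Quadratic normalization forces all but $p$ classes of a partition to be held in place by edges whose weight is at least proportional to the square root of their mass. This is the isoperimetric inequality of the plane, and it accounts for the dimension two. The balance of forces in Lemma 3 then supplies the two derivatives. A sheet seen in a large WCA display may therefore be produced by the method, and need not indicate two latent variables in the data.

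Two questions are not settled here. For $p\ge3$ we have not determined which measures on sets of zero area can be drawn. Also, our tables are built for the purpose and keep most rows at the anchors, so we do not know whether a limit cloud can be entirely free of atoms.
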